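# All $\mathcal L_p$ Gains from One Convex Storage Function in Asynchronous Event-triggered Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emulation-based designs obtain an $\mathcal L_p$ gain from a storage function built for that particular $p$. We show that one quadratic inequality suffices for all $p$ when the storage function is convex. We consider finite-dimensional nonlinear agents with asynchronous sampling, periodic event-triggered broadcasts and bounded receiver-dependent delays. The outputs are Lipschitz and the disturbances enter with linear growth. The undisturbed system is assumed to have an $\mathcal L_2$-type certificate whose storage function is convex, continuously differentiable and attains its minimum, and whose decay dominates its squared gradient and the squared velocity. Under an $\mathcal L_2$ small-gain bound on the timing, the gain from the disturbances to the gradient, the velocity and the network-induced errors is finite for every $p\in[1,\infty]$. One bound serves all $p$, and it depends on the storage function only through the constants in the certificate. The attractor may be unbounded, and no error bound or Łojasiewicz inequality is needed. The proof rests on a maximal regularity theorem for perturbed descent curves of convex functions. The gain bound necessarily grows with the dimension, and without convexity the conclusion can fail for every $p\neq2$.

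## 1. Introduction

Agents that cooperate over a packet-based network sample on their own clocks, transmit sporadically, and act on different outdated copies of the same signal. Periodic event-triggered control (Heemels et al., 2013) and dynamic triggering (Girard, 2015) are established tools for this situation. Scheres et al. (2022) combine them in a distributed framework that preserves a prescribed dissipativity property, also for unbounded attractors. Their stated targets include $\mathcal L_p$-stability with $p\in[1,\infty)$.

In that framework the desired supply rate is part of the hypothesis, so the user has to find a storage function for it. Earlier $\mathcal L_p$ results likewise assume a gain or storage inequality with the exponent of interest (Nešić and Teel, 2004; Dolk et al., 2017). Yu and Chen (2021) extend this line of work to large delays.

The inequality that is readily available is usually quadratic, and it gives $p=2$. Yet the endpoints are often what matters. An $\mathcal L_\infty$ gain limits peak control effort. An $\mathcal L_1$ gain to the velocity limits the drift along an unbounded attractor, which is a real concern because receiver-dependent delays destroy conserved quantities such as the average in consensus. We therefore ask whether one quadratic certificate can provide:

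1. finite gains for all $p\in[1,\infty]$ with a single triggering design;
2. gains that do not depend on the conditioning of the problem, such as the spectral gap of a graph;
3. guarantees for unbounded attractors, without growth conditions on the storage function;
4. the same admissible sampling periods and delays for all $p$.

Our main result, Theorem 1, provides all four when the storage function is convex and its decay dominates its squared gradient and the squared velocity. This class is narrower than that of Scheres et al. (2022). It contains consensus protocols with convex couplings and distributed gradient flows, when the gradients are Lipschitz and a minimizer exists.

The main ingredient, Theorem 2, involves no network. Let $V$ be a continuously differentiable convex function on $\mathbb R^n$ with a minimizer. Suppose that $\dot z=u+d$, where
$$\langle\nabla V(z),u\rangle\le-a\big(|\nabla V(z)|^2+|u|^2\big).$$
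Then, starting from a minimizer,
$$\|\nabla V(z)\|_p\le\Gamma_0(n,a)\,\|d\|_p\qquad\text{for all }p\in[1,\infty].$$

The closest results that we know concern exact gradient flows, $u=-\nabla V(z)$.

- For $p=2$ the estimate is the classical energy inequality (Brezis, 1973).
- For quadratic $V$ and $1<p<\infty$ it is linear maximal regularity (de Simon, 1964).
- Sontag (2022) proves input-to-state stability under a lower bound on the gradient, with gains that depend on $V$.
- For $d=0$ and $p=1$, the corresponding estimate is the finite length of gradient curves (Manselli and Pucci, 1991; Daniilidis et al., 2015). Related curves are treated by Stepanov and Teplitskaya (2017) and Daniilidis et al. (2019).

These length estimates rely on a monotonicity along the curve that a disturbance destroys, since it can lift the state to a higher level any number of times. The Kurdyka–Łojasiewicz inequality, used for asynchronous descent by Zhou et al. (2017), is not available either, because convex functions need not satisfy it (Bolte et al., 2010; Bolte and Pauwels, 2020). To our knowledge, the uniform gain for $p\ne2$ is new for general convex $V$ even when $u=-\nabla V(z)$.

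## 2. Preliminaries

### 2.1 Notation

The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The distance from $x$ to a closed set $\mathcal X$ is $|x|_{\mathcal X}$. We write $s_+:=\max\{s,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. The $\mathcal L_p$ norm of a signal on $[0,T]$ is $\|\cdot\|_{p,T}$. We use the conventions $1/\infty=0$ and $0^0=1$. Upper limits of measurable signals are essential upper limits.

### 2.2 Graphs

The agents are the vertices $\mathcal N:=\{1,\dots,N\}$ of a directed graph. The set of agents that receive the broadcasts of agent $i$ is $\mathcal V_i^{\rm out}$. It contains $i$ itself if that agent uses a held copy of its own output.

### 2.3 Descent curves

We call $V:\mathbb R^n\to\mathbb R$ *admissible* if it is convex and continuously differentiable and its set of minimizers $\mathcal X$ is nonempty.

**Definition 1.** Let $V$ be admissible, $a\in(0,\frac12]$, and $d$ locally integrable. A locally absolutely continuous curve $z$ is an *$a$-descent curve of $V$ with disturbance $d$* if $u:=\dot z-d$ satisfies, almost everywhere,
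$$
\langle\nabla V(z),u\rangle\le-a\big(|\nabla V(z)|^2+|u|^2\big).\tag{1}
$$

The gradient flow satisfies (1) with $a=\frac12$. In general $u$ need only be measurable. For small $a$ it may be almost tangent to the level sets.

## 3. System setup

### 3.1 Multi-agent systems

We use the architecture of Scheres et al. (2022). Agent $i\in\mathcal N$ evolves according to
$$
\dot x_i=f_i(x,\hat y_i^{\rm in},v_i),\qquad y_i=h_i(x_i).\tag{2}
$$
Here $x=(x_1,\dots,x_N)\in\mathbb R^{n_x}$, the disturbance $v=(v_1,\dots,v_N)$ is locally integrable, and $\hat y_i^{\rm in}$ collects the output values held by agent $i$. The maps $f_i$ are continuous and the maps $h_i$ are continuously differentiable. Physical couplings are allowed.

### 3.2 Transmitted outputs

At times $t_0^i<t_1^i<\cdots$, agent $i$ broadcasts $y_i(t_k^i)$ together with the counter $k$. Agent $m\in\mathcal V_i^{\rm out}$ processes this packet at time $t_k^i+\Delta_k^{i,m}$. Its estimate $\hat y_i^m$ is the value with the highest counter processed so far. Before the first packet is processed, the estimate has an arbitrary constant value.

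**Assumption 1.** The delays satisfy $0\le\Delta_k^{i,m}\le\tau_{\rm MAD}^i$ for all $i$, $m$ and $k$.

The delay includes any wait for the receiver's next sampling time. It may exceed the inter-event time, and packets may overtake each other.

### 3.3 Digital platform

Agent $i$ measures $y_i$ only at times $s_j^i$, $j\ge0$, where
$$
0\le s_0^i\le\tau^i_{\rm MASP},\qquad 0<\underline\tau^i\le s_{j+1}^i-s_j^i\le\tau_{\rm MASP}^i .
$$
No relation between the sampling times of different agents is assumed.

### 3.4 Triggering rule

Each agent maintains a right-continuous variable $\eta_i\ge0$ with
$$
\dot\eta_i=\alpha_i(\omega_i-\eta_i),\qquad
\eta_i(s_j^i)=\eta_i(s_j^{i-})+\alpha_i\,|y_i(s_j^i)-y_i(s_{j-1}^i)|\quad(j\ge1).\tag{3}
$$
Thus $\eta_i$ is a running estimate of the speed of $y_i$. The locally integrable signal $\omega_i\ge0$ is an optional dead band chosen by the designer, and may be zero. If it is constant between samples, (3) can be evaluated exactly at the sampling times.

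The transmission times are $t_0^i:=s_0^i$ and
$$
t_{k+1}^i:=\min\big\{s_j^i\ :\ s_j^i\ge t_k^i+\tau^i_{\rm MIET},\ \ |y_i(s_j^i)-y_i(t_k^i)|>\sigma_i\eta_i(s_j^i)\big\},\tag{4}
$$
with $\min\emptyset=\infty$. The constants $\alpha_i,\sigma_i,\tau^i_{\rm MIET}$ are positive. The rule uses only the agent's own samples.

### 3.5 Objective

We seek one choice of these constants for which the closed loop has a finite gain from $(v,\omega)$ in every $\mathcal L_p$ norm, for all admissible sampling times and delays.

## 4. Modeling

### 4.1 Network-induced errors

For $m\in\mathcal V_i^{\rm out}$ let $e_i^m:=\hat y_i^m-y_i$. Let $e$ collect all these errors, and let $e_0$ be its initial value, before any reception. Define
$$
E_i(e):=\max_{m\in\mathcal V_i^{\rm out}}|e_i^m|,\qquad \tau_i:=\tau^i_{\rm MIET}+\tau^i_{\rm MASP}+\tau^i_{\rm MAD},
$$
with $E_i:=0$ if agent $i$ has no receivers.

### 4.2 Overall system

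Substituting $\hat y_i^m=h_i(x_i)+e_i^m$ in (2) gives
$$\dot x=f(x,e,v),\qquad \dot y_i=f_{y,i}(x,e,v).$$
A bounded time interval contains finitely many sampling and reception times, and the estimates are constant between them. Solutions are understood in the sense of Carathéodory and need not be unique.

### 4.3 Formal problem statement

For an admissible storage function $V$ on $\mathbb R^{n_x}$, the performance output is
$$
o:=(\nabla V(x),\ \dot x,\ e).
$$
The initial condition is measured by
$$
D_0:=|x(0)|_{\mathcal X}+|e_0|+|\eta(0)|,\qquad G_0:=|\nabla V(x(0))|+|e_0|+|\eta(0)| .
$$

**Problem 1.** Give conditions under which there is a constant $\Gamma$ such that every solution satisfies
$$
\|o\|_{p,T}\le\Gamma\Big(\|(v,\omega)\|_{p,T}+D_0^{1/p}G_0^{1-1/p}\Big)\quad\text{for all }p\in[1,\infty],\ T>0.\tag{5}
$$

## 5. Design conditions

### 5.1 Influence of the disturbances

**Condition 1.** There is $b>0$ such that $|f(x,e,v)-f(x,e,0)|\le b|v|$ and $\|\partial h_i/\partial x_i\|\le b$ everywhere.

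### 5.2 A convex certificate

**Condition 2.** There are an admissible function $V$ and constants $a,\mu_i,\gamma_i>0$ such that, for all $x$ and $e$,
$$
\begin{aligned}
\langle\nabla V(x),f(x,e,0)\rangle\le{}&-a\big(|\nabla V(x)|^2+|f(x,e,0)|^2\big)\\
&+\sum_{i\in\mathcal N}\mu_i\big(\gamma_i^2E_i(e)^2-|f_{y,i}(x,e,0)|^2\big).
\end{aligned}\tag{6}
$$

The sum is the usual $\mathcal L_2$-gain term from the errors to the output derivatives, as in Condition 2 of Scheres et al. (2022). We add convexity and prescribe the first term on the right. We do not require $V$ to be bounded below by a function of $|x|_{\mathcal X}$. Neither $v$ nor $p$ appears in (6).

### 5.3 Bounds on sampling periods, delays and thresholds

**Condition 3.** For each $i\in\mathcal N$,
$$
\gamma_i\big(\tau_i+\bar\sigma_i\big)<1,\qquad\text{where }\bar\sigma_i:=\sigma_ie^{2\alpha_i\tau_i}.
$$

Whenever $\gamma_i(\tau^i_{\rm MASP}+\tau^i_{\rm MAD})<1$, this can be met by a local choice of $\tau^i_{\rm MIET}$ and $\sigma_i$.

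### 5.4 Main result

**Theorem 1.** *Consider (2)–(4) under Assumption 1 and Conditions 1–3. Every maximal solution is defined on $[0,\infty)$, and the inter-event times of agent $i$ are at least $\tau^i_{\rm MIET}$. There is a constant $\Gamma$, depending only on $n_x$, $N$, $a$, $b$ and the numbers $\mu_i,\gamma_i,\tau_i,\sigma_i,\alpha_i$, such that (5) holds. In addition:*

*(i) If $(v,\omega)$ is integrable on $[0,\infty)$, then $x(t)$ converges to a point of $\mathcal X$, and*
$$\int_0^\infty|\dot x|\,dt\le\Gamma\Big(D_0+\int_0^\infty|(v,\omega)|\,dt\Big).$$

*(ii) $\limsup_{t\to\infty}|o(t)|\le\Gamma\limsup_{t\to\infty}|(v,\omega)(t)|$.*

Theorem 1 is proved in Appendix B from the following result, which is proved in Appendix A.

**Theorem 2.** *For each $n\ge1$ and $a\in(0,\frac12]$ there is a constant $\Gamma_0=\Gamma_0(n,a)$ with the following property. Let $V$ be admissible on $\mathbb R^n$, let $z$ be an $a$-descent curve of $V$ on $[0,T]$ with disturbance $d$, and let $g:=\nabla V(z)$. Then, for every $\lambda>0$,*
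$$
\int_0^T\Big(\frac{|g|}{\Gamma_0}-\lambda\Big)_+dt\le\int_0^T\big(|d|-\lambda\big)_+dt+|z(0)|_{\mathcal X}\,\mathbf 1\{\lambda<|g(0)|\}.\tag{7}
$$
*Consequently, for every $p\in[1,\infty]$,*
$$
\|g\|_{p,T}\le\Gamma_0\Big(\|d\|_{p,T}+2\,|z(0)|_{\mathcal X}^{1/p}\,|g(0)|^{1-1/p}\Big).\tag{8}
$$

**Remark 1.** One could apply (8) to the network-free system and close the loop with the $\mathcal L_p$ small-gain theorem. That would require delays of order $1/\Gamma_0$. Instead, we show that the whole networked system, augmented by some filters, is itself a descent curve of a convex function. As a result, $\Gamma_0$ does not enter Condition 3. This is why Theorem 2 is needed for arbitrarily small $a$.

The constant $\Gamma_0$ is defined by a recursion on the dimension and is far too large for numerical use. The next result, proved in Appendix C, shows that both convexity and some dependence on the dimension are essential.

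**Proposition 1.**

*(a) There is a nonconvex $V:\mathbb R\to[0,2]$ with Lipschitz derivative such that the system $\dot z=-V'(z)+d$, started at minimizers of $V$, has $\mathcal L_2$ gain at most one from $d$ to $V'(z)$, and infinite $\mathcal L_p$ gain for every $p\in[1,\infty]\setminus\{2\}$.*

*(b) Any constant satisfying (8) obeys $\Gamma_0(n,a)\ge\sqrt n$.*

## 6. Case study

Consider agents with $y_i=x_i\in\mathbb R^r$ on an undirected graph with edge set $\mathcal E$. Each agent also holds a copy of its own output. Let
$$
V(x)=\sum_{\{i,j\}\in\mathcal E}\psi_{ij}(x_i-x_j)+\sum_{i\in\mathcal N}\psi_i(x_i),\qquad
\dot x_i=-\nabla_iV(\hat y_i^{\rm in})+v_i.\tag{9}
$$
The functions $\psi_{ij}$ and $\psi_i$ are convex, and their gradients have Lipschitz constants $w_{ij}=w_{ji}$ and $w_i$. Fix $\bar w>0$ such that $w_i+2\sum_jw_{ij}\le\bar w$ for all $i$.

This model covers linear consensus and consensus with saturations or dead zones. With $\psi_i=\frac12|\cdot|^2_{\mathcal C_i}$, it also covers agreement on a common point of closed convex sets $\mathcal C_i$, with no regularity assumption on their intersection.

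**Theorem 3.** *Suppose that $V$ in (9) attains its minimum, that Assumption 1 holds, and that $\bar w(\tau_i+\bar\sigma_i)<1$ for all $i$. Then the conclusions of Theorem 1 hold, with $\Gamma$ depending only on $N$, $r$, $\bar w$ and the numbers $\tau_i,\sigma_i,\alpha_i$.*

*Proof.* Condition 1 holds with $b=1$. Write $f^0:=f(x,e,0)=-\nabla V(x)+\delta$. Then
$$|\delta_i|\le w_iE_i+\sum_jw_{ij}(E_i+E_j).$$
The coefficients form a symmetric nonnegative matrix with row sums at most $\bar w$. Hence $|\delta|^2\le\bar w^2\sum_iE_i^2$. The identity
$$2\langle\nabla V,f^0\rangle=|\delta|^2-|\nabla V|^2-|f^0|^2$$
now gives (6) for any $a\in(0,\frac12)$, with $\mu_i=\frac12-a$ and $\gamma_i=\bar w/\sqrt{1-2a}$. Condition 3 holds when $a$ is small enough. ∎

The bound therefore does not deteriorate when edge weights tend to zero or when the potentials become arbitrarily flat.

The eight-agent graph of Scheres et al. (2022) has maximum degree three. With $w_{ij}\le1$ and $\psi_i=0$ we can take $\bar w=6$. The values
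$$\tau^i_{\rm MIET}=0.07,\quad \tau^i_{\rm MASP}=0.01,\quad \tau^i_{\rm MAD}=0.016,\quad \sigma_i=0.05,\quad \alpha_i=1$$
give $\bar w(\tau_i+\bar\sigma_i)<0.95$. This one design has finite gains for all $p$ and all such couplings for which $V$ attains its minimum. The same is true with $\tau^i_{\rm MIET}=0.01$ and $\tau^i_{\rm MAD}=0.076$, where several packets can be in transit at once.

## 7. Conclusion

For the class defined by Conditions 1–3, a quadratic dissipation inequality with a convex storage function determines the whole scale of $\mathcal L_p$ properties of an asynchronous event-triggered network. It gives linear bounds on peak velocities and on the drift along unbounded attractors, with no further restriction on sampling periods or delays. The true growth of the gain with the dimension remains open.

## Appendix A. Proof of Theorem 2

Steps I–III bound the length of a curve along which $V$ may rise and fall. Step IV bounds the part of the length on which the gradient is large. Step V derives (7) and (8).

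Finite nets of directions and induction on the dimension are familiar from the study of self-contracted curves (Daniilidis et al., 2015; Stepanov and Teplitskaya, 2017). Step IV ends with a covering argument of the kind used in nonlinear Calderón–Zygmund theory (Caffarelli and Peral, 1998).

**Step I.** *Chains with finitely many directions.*

Let $c\in(0,1]$. Consider points $z_0,\dots,z_K$ of a Euclidean space. For each step $0\le k<K$, let there be a length $\ell_k\ge|z_{k+1}-z_k|$, a cost $\kappa_k\ge0$, and a direction $\nu_k$ with $|\nu_k|\le1$. Define the 1-Lipschitz affine functions
$$
\phi_k(\zeta):=\langle\nu_k,\zeta-z_k\rangle-c\ell_k .
$$
The steps of an interval $[r,s]$ are the indices $r\le k<s$. Their total length and total cost are $\ell[r,s]$ and $\kappa[r,s]$. The *reach* of the interval is
$$
M[r,s]:=\max_{r\le k<s}\big(-\phi_k(z_r)\big)\ge0,\qquad M[r,r]:=0 .
$$

We call these data a *$c$-chain* if every interval $[r,s]$ with $r<s$ has a *witness*. This is an index $j$ with $r<j\le s$ such that
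$$
\phi_k(z_j)\ge-\kappa[r,s]\qquad\text{for all }r\le k<s.\tag{A.1}
$$
The restriction of a $c$-chain to an interval is again a $c$-chain. For a witness $j$, (A.1) implies
$$
M[j,s']\le\kappa[r,s]\qquad\text{whenever }j\le s'\le s.\tag{A.2}
$$
We abbreviate $M:=M[0,K]$ and $\kappa:=\kappa[0,K]$.

**Lemma 1.** *If the nonzero directions of a $c$-chain take at most $m$ values, then $\ell[0,K]\le A_m(c)(M+\kappa)$, where*
$$A_0=\frac1c,\qquad A_m=\frac{1+m(1+2A_{m-1})}{c}.$$

*Proof.* If $\nu_k=0$, then (A.1) for $[k,k+1]$ gives $c\ell_k\le\kappa_k$. These steps have total length at most $\kappa/c$, which settles the case $m=0$.

Let $m\ge1$ and $A:=A_{m-1}$. Fix a nonzero direction $\theta$, and let $k_1<\dots<k_q$ be the steps that use it. The interval $[0,k_1]$ does not use $\theta$, so by induction
$$
|z_{k_1}-z_0|\le A\big(M+\kappa[0,k_1]\big).
$$

For $i<q$, let $j$ be a witness of $[k_i,k_{i+1}]$. Since $j>k_i$, the interval $[j,k_{i+1}]$ does not use $\theta$ either. By induction and (A.2),
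$$|z_{k_{i+1}}-z_j|\le2A\,\kappa[k_i,k_{i+1}].$$
Combining this with (A.1) for the step $k_i$ gives
$$
c\ell_{k_i}\le\langle\theta,z_{k_{i+1}}-z_{k_i}\rangle+(1+2A)\,\kappa[k_i,k_{i+1}].
$$
For the last step, the definition of $M$ gives $c\ell_{k_q}\le M+\langle\theta,z_0-z_{k_q}\rangle$. Adding these inequalities,
$$
c\sum_{i=1}^q\ell_{k_i}\le M+|z_{k_1}-z_0|+(1+2A)\,\kappa[k_1,k_q]\le(1+2A)(M+\kappa).
$$
Summing over the directions proves the lemma. ∎

**Step II.** *Chains with arbitrary directions.*

**Lemma 2.** *There is $C_n(c)\ge1$ such that every $c$-chain in $\mathbb R^n$ satisfies $\ell[0,K]\le C_n(c)(M+\kappa)$.*

*Proof.* For $n=0$ take $C_0=1/c$, by Lemma 1. Let $n\ge1$, $B:=C_{n-1}(c)$ and $\delta:=1/(4B)$. We group the steps into blocks and replace each block by one step with a direction from a finite set.

*Flat intervals.* Call $[r,s]$ *flat* if there is a unit vector $w$ with $|\langle\nu_k,w\rangle|\le\delta$ for all its steps. Project the points and directions of a flat interval onto $w^\perp$. This changes $\phi_k(\zeta)$ by at most $\delta|\zeta-z_k|$. The projected data therefore form a $c$-chain with costs $\kappa_k+\delta\ell_k$ and reach at most $M[r,s]+\delta\ell[r,s]$.

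The induction hypothesis gives $\ell[r,s]\le B\big(M[r,s]+\kappa[r,s]+2\delta\ell[r,s]\big)$. Hence
$$
\ell[r,s]\le2B\big(M[r,s]+\kappa[r,s]\big).\tag{A.3}
$$

Call $[r,s]$ *almost flat* if $s=r$ or $[r,s-1]$ is flat. This property passes to subintervals. Since
$$c\ell_{s-1}=-\phi_{s-1}(z_{s-1})\le M[r,s]+\ell[r,s-1],$$
an almost flat interval satisfies
$$
\ell[r,s]\le B_1\big(M[r,s]+\kappa[r,s]\big),\qquad B_1:=(1+4B)/c.\tag{A.4}
$$

*Blocks.* Put $r_0:=0$. As long as $[r_i,K]$ is not flat, let $r_{i+1}$ be the first index for which $[r_i,r_{i+1}]$ is not flat. This produces blocks $[r_i,r_{i+1}]$, $0\le i<q$, that are almost flat but not flat. The remainder $[r_q,K]$ is flat.

Set $c':=1/(4B_1)$ and $\epsilon:=1/(8B_1)$. Let $\Theta$ be the set of points of the lattice $(\epsilon\delta/n)\mathbb Z^n$ in the closed unit ball. It is finite and depends only on $n$ and $c$.

We claim that each block $[r,s]$, of length $L:=\ell[r,s]$, has a direction $\theta\in\Theta$ for which $\tilde\phi(\zeta):=\langle\theta,\zeta-z_r\rangle-c'L$ satisfies the following for all $\zeta$ and $\varsigma$:
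$$
\varsigma\ge\kappa[r,s]\ \text{ and }\ \min_{r\le k<s}\phi_k(\zeta)\ge-\varsigma\quad\Longrightarrow\quad\tilde\phi(\zeta)\ge-\varsigma.\tag{A.5}
$$

If $\kappa[r,s]\ge L/(2B_1)$, take $\theta=0$. Otherwise (A.4) provides a step $k^*$ of the block with $\phi_{k^*}(z_r)\le-L/(2B_1)$.

Let $\mathcal P$ be the convex hull of $0$ and the directions of the block. Because the block is not flat, $\mathcal P-\mathcal P$ has support function larger than $\delta$ on the unit sphere. It thus contains the ball of radius $\delta$. For the coordinate vectors $\mathbf e_l$, write $\delta\mathbf e_l=\pi_l-\pi'_l$ with $\pi_l,\pi'_l\in\mathcal P$. The points
$$
\frac1{2n}\sum_{l=1}^n\big((1+t_l)\pi_l+(1-t_l)\pi'_l\big),\qquad|t_l|\le1,
$$
lie in $\mathcal P$ and form a closed axis-parallel cube of side $\delta/n$. Therefore $(1-\epsilon)\nu_{k^*}+\epsilon\mathcal P$ contains a point $\theta\in\Theta$.

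We can write $\theta=\sum_k\beta_k\nu_k$ with $\beta_k\ge0$, $\sum_k\beta_k\le1$ and $\beta_{k^*}\ge1-\epsilon$. As $\phi_k(z_r)\le L$ for every step of the block,
$$
\sum_k\beta_k\phi_k(z_r)\le-\frac{(1-\epsilon)L}{2B_1}+\epsilon L\le-c'L=\tilde\phi(z_r).
$$
The affine functions $\sum_k\beta_k\phi_k$ and $\tilde\phi$ have the same gradient. So $\tilde\phi\ge\sum_k\beta_k\phi_k$ everywhere, and (A.5) follows.

*The coarse chain.* Consider the points $z_{r_0},\dots,z_{r_q}$ with the block lengths, the directions just chosen, and the costs $(1+2B_1)\kappa[r_i,r_{i+1}]$. We check that this is a $c'$-chain.

Given $i<i'$, put $\varsigma:=\kappa[r_i,r_{i'}]$ and let $j$ be a witness of $[r_i,r_{i'}]$ in the original chain. Choose $l$ with $r_{l-1}<j\le r_l$, so that $i<l\le i'$. The interval $[j,r_l]$ is almost flat, so (A.2) and (A.4) give $|z_{r_l}-z_j|\le2B_1\varsigma$. By (A.5), every block between $r_i$ and $r_{i'}$ satisfies $\tilde\phi(z_j)\ge-\varsigma$. Hence $\tilde\phi(z_{r_l})\ge-(1+2B_1)\varsigma$, and $l$ is a witness in the coarse chain.

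By (A.5) with $\zeta=z_0$, the reach of the coarse chain is at most $M+\kappa$. Lemma 1 yields
$$
\ell[0,r_q]\le B_2(M+\kappa),\qquad B_2:=(2+2B_1)A_{|\Theta|}(c').
$$
Finally, $M[r_q,K]\le M+\ell[0,r_q]$. So (A.3) bounds the length of the remainder by $2B(1+B_2)(M+\kappa)$. We can take $C_n:=B_2+2B(1+B_2)$. ∎

**Step III.** *From chains to curves.*

Let $V$ be admissible, let $z$ be absolutely continuous on $[0,T]$, and put $g:=\nabla V(z)$. Define $\nu:=-g/|g|$ where $g\ne0$, and $\nu:=0$ elsewhere. By convexity,
$$
V(\zeta)\le V(z(t))\quad\Longrightarrow\quad\langle\nu(t),\zeta-z(t)\rangle\ge0.\tag{A.6}
$$
In this step and the next, we assume that an integrable function $\rho\ge0$ satisfies
$$
\langle\nu,\dot z\rangle\ge c|\dot z|-\rho\quad\text{almost everywhere}.\tag{A.7}
$$
For $r\le s$ define
$$
\ell(r,s):=\int_r^s|\dot z|,\qquad\kappa(r,s):=\int_r^s\rho,\qquad M(r,s):=\sup_{t\in[r,s]}\langle\nu(t),z(t)-z(r)\rangle .
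$$

**Lemma 3.** *With $C:=4C_n(c)/c$,*
$$
\ell(r,s)\le C\big(M(r,s)+\kappa(r,s)\big).\tag{A.8}
$$
*If $V(\zeta)\le V(z(t))$ for all $t\in[r,s]$, then $M(r,s)\le|\zeta-z(r)|$.*

*Proof.* The second claim follows from (A.6). For the first, divide $[r,s]$ into $K$ equal parts with endpoints $t_k$. Put
$$
z_k:=z(t_k),\quad\ell_k:=\ell(t_k,t_{k+1}),\quad\nu_k:=\nu(t_{k+1}),\quad\kappa_k:=\int_{t_k}^{t_{k+1}}\big(c|\dot z|-\langle\nu_k,\dot z\rangle\big)_+dt .
$$
Then $\phi_k(z_{k+1})\ge-\kappa_k$. By (A.6), $\phi_k(\zeta)\ge-\kappa_k$ whenever $V(\zeta)\le V(z_{k+1})$. For any interval of indices $[r',s']$, a minimizer of $V(z_j)$ over $r'<j\le s'$ is therefore a witness. So these data form a $c$-chain.

Moreover,
$$
-\phi_k(z_0)=\langle\nu_k,z_{k+1}-z_0\rangle-\phi_k(z_{k+1})\le M(r,s)+\kappa_k .
$$
Lemma 2 gives $\ell(r,s)\le C_n(c)\big(M(r,s)+2\sum_k\kappa_k\big)$.

Now let $K\to\infty$. The integrand that defines the costs is at most $2|\dot z|$. At almost every time with $g\ne0$, its limit is at most $\rho$, by (A.7) and the continuity of $\nu$ there. At almost every time with $g=0$, (A.7) gives $2|\dot z|\le2\rho/c$. The reverse Fatou lemma yields $\limsup\sum_k\kappa_k\le2\kappa(r,s)/c$, which proves (A.8). ∎

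**Step IV.** *The length traveled at large gradients.*

**Lemma 4.** *There are $R,C'\ge1$, depending only on $n$ and $c$, such that for every $\Lambda>0$,*
$$
\int_{\{|g|>R\Lambda\}}|\dot z|\le C'\Big(\int_{\{|g|>\Lambda\}}\rho+|z(0)|_{\mathcal X}\,\mathbf 1\{|g(0)|>\Lambda\}\Big).
$$

*Proof.* With $C$ from Lemma 3, set
$$
Q:=8C,\qquad\varepsilon:=\frac1{2C(1+C)},\qquad\vartheta:=\frac{C+1/2}{C+1}.
$$
Choose an integer $J\ge1$ with $\vartheta^J\le1/(8C)$. Put
$$I:=J\lceil(1+8C)^n\rceil,\qquad R:=Q^I,\qquad C':=4/\varepsilon.$$

If $|g(0)|>\Lambda$, consider the initial interval on which $|g|>\Lambda$. Lemma 3, with $\zeta$ the minimizer nearest to $z(0)$, bounds the length on this interval as required, since $C\le C'$. It remains to treat a curve that starts with $|g(0)|\le\Lambda$.

Fix $t$ with $|g(t)|>R\Lambda$. For $0\le i\le I$, let $t_i$ be the last time before $t$ at which $|g|=Q^i\Lambda$. Then $t_0<\dots<t_I<t$, and $|g|>Q^i\Lambda$ on $(t_i,t]$. The lengths $L_i:=\ell(t_i,t)$ are positive, because $g(t_i)\ne g(t)$. We claim that
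$$
\kappa(t_i,t)\ge\varepsilon L_i\quad\text{for some }i.\tag{A.9}
$$
Suppose instead that $\kappa(t_i,t)<\varepsilon L_i$ for all $i$.

*The lengths decay geometrically.* Monotonicity of $\nabla V$ gives $\langle g(s)-g(t_i),z(s)-z(t_i)\rangle\ge0$. For $i<I$ and $s\in[t_{i+1},t]$ we have $|g(s)|\ge Q|g(t_i)|$, and therefore
$$
\langle\nu(s),z(s)-z(t_i)\rangle\le L_i/Q.\tag{A.10}
$$
It follows that $M(t_{i+1},t)\le L_i/Q+L_i-L_{i+1}$. By (A.8),
$$
(1+C)L_{i+1}\le(C+C/Q+C\varepsilon)L_i\le(C+\tfrac12)L_i .
$$
Thus $L_{i+1}\le\vartheta L_i$.

*Each chord has a definite component along some normal.* Let $t^*$ minimize $V(z(\cdot))$ on $[t_i,t]$. Lemma 3 on $[t^*,t]$, with $\zeta=z(t^*)$, gives
$$|z(t)-z(t^*)|\le C\varepsilon L_i.$$
By (A.8) and the continuity of $\nu$ on $[t_i,t]$, there is $s_i\in[t_i,t]$ with
$$\langle\nu(s_i),z(s_i)-z(t_i)\rangle\ge(1/C-\varepsilon)L_i.$$
By (A.6), also $\langle\nu(s_i),z(t^*)-z(s_i)\rangle\ge0$. The vector $\chi_i:=(z(t)-z(t_i))/L_i$ lies in the unit ball, and these three estimates give
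$$
\langle\nu(s_i),\chi_i\rangle\ge\frac1C-(1+C)\varepsilon=\frac1{2C}.
$$

*The chords are separated.* Let $i'\ge i+J$. Splitting $z(t)-z(t_i)$ at $z(s_{i'})$ and using (A.10),
$$
\langle\nu(s_{i'}),\chi_i\rangle\le\frac{L_{i'}}{L_i}+\frac1Q\le\frac1{4C}.
$$
Hence $|\chi_{i'}-\chi_i|\ge1/(4C)$. By comparing volumes, the unit ball contains at most $(1+8C)^n$ points with this separation. The list $\chi_0,\chi_J,\dots,\chi_I$ is longer. This contradiction proves (A.9).

*Covering.* Let $H:=\{t\in(0,T):|g(t)|>R\Lambda\}$. For $t\in H$, extend the interval $(t_i,t]$ from (A.9) slightly to the right. This gives an open interval around $t$, contained in $\{|g|>\Lambda\}$, on which $\int|\dot z|\le(2/\varepsilon)\int\rho$.

A compact subset of $H$ is covered by finitely many such intervals, and a minimal subcover contains no point more than twice. Exhausting $H$ by compact sets gives
$$\int_H|\dot z|\le\frac4\varepsilon\int_{\{|g|>\Lambda\}}\rho .\qquad∎$$

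**Step V.** *Conclusion.*

Let $z$ be an $a$-descent curve. Inequality (1) implies
$$
a|g|\le|u|\le|g|/a,\qquad\langle\nu,u\rangle\ge2a|u|.\tag{A.11}
$$
Therefore
$$\langle\nu,\dot z\rangle-a|\dot z|\ge a|u|-2|d|\ge a^2|g|-2|d|.$$
So (A.7) holds with $c=a$ and $\rho:=(2|d|-a^2|g|)_+$. Moreover,
$$a|g|\le|\dot z|+|d|\le|\dot z|+\tfrac12\rho+\tfrac12a^2|g|,$$
which gives $|g|\le(2/a)(|\dot z|+\rho)$.

Given $\lambda>0$, take $\Lambda:=2\lambda/a^2\ge\lambda$. On $\{|g|>\Lambda\}$ we have $\rho\le2(|d|-\lambda)_+$. Lemma 4 yields
$$
\int_0^T(|g|-R\Lambda)_+\le\frac{2(C'+1)}a\Big(2\int_0^T(|d|-\lambda)_++|z(0)|_{\mathcal X}\,\mathbf 1\{|g(0)|>\lambda\}\Big).
$$
This proves (7) with $\Gamma_0:=\max\{2R/a^2,\ 4(C'+1)/a\}$.

For $p=1$, let $\lambda\downarrow0$ in (7). For $p=\infty$, let $\lambda\downarrow\max\{\|d\|_{\infty,T},|g(0)|\}$. For $1<p<\infty$, multiply (7) by $p(p-1)\lambda^{p-2}$ and integrate over $\lambda>0$. The result is
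$$
\Gamma_0^{-p}\|g\|_{p,T}^p\le\|d\|_{p,T}^p+p\,|z(0)|_{\mathcal X}\,|g(0)|^{p-1}.
$$
Since $p^{1/p}\le2$, (8) follows. ∎

## Appendix B. Proof of Theorem 1

Fix a solution. In Steps I and II we consider one agent and omit the index $i$. We set $\dot y:=0$ for negative times.

**Step I.** *A bound on the network-induced errors.*

Define a filter, used only in the analysis, by
$$
\dot\xi_0=\alpha\big(|\dot y|+\omega-\xi_0\big),\qquad\xi_0(0):=\eta(0)+E(e_0)/\sigma .
$$

**Lemma 5.** *For all $t$ in the domain of the solution,*
$$E(e(t))\le\int_{t-\tau}^t|\dot y|+\bar\sigma\xi_0(t).$$

*Proof.* The jump of $\eta$ at $s_j$ is at most $\alpha\int_{s_{j-1}}^{s_j}|\dot y|$, and $s_j-s_{j-1}\le\tau$. Variation of constants gives $\eta\le e^{\alpha\tau}\xi_0$. Also, $\xi_0(s)\le e^{\alpha\tau}\xi_0(t)$ for $s\in[(t-\tau)_+,t]$. For such $s$ we obtain $\sigma\eta(s)\le\bar\sigma\xi_0(t)$.

Fix a receiver. If it has processed no packet by time $t$, then $t\le\tau$. Its error is at most $E(e_0)+\int_0^t|\dot y|$, and $E(e_0)\le\sigma\xi_0(0)\le\bar\sigma\xi_0(t)$.

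Otherwise it holds some value $y(t_k)$, and $t_{k+1}>t-\tau_{\rm MAD}$ by Assumption 1. Let $s$ be the last sampling time not exceeding $\max\{t_k,t-\tau_{\rm MAD}\}$. Then
$$t_k\le s<t_{k+1},\qquad t-\tau_{\rm MAD}-\tau_{\rm MASP}\le s\le t.$$
If $s<t_k+\tau_{\rm MIET}$, then $t_k\ge t-\tau$, and the error is at most $\int_{t-\tau}^t|\dot y|$. If $s\ge t_k+\tau_{\rm MIET}$, then (4) gives $|y(s)-y(t_k)|\le\sigma\eta(s)$. The error is then at most $\sigma\eta(s)+\int_s^t|\dot y|$. ∎

**Step II.** *A finite-dimensional bound on the memory.*

We dominate the moving integral by a cascade of first-order filters, in the manner of the linear chain trick (MacDonald, 1978). For $\tau'>\tau$ and an integer $q\ge1$, put $\beta:=q/\tau'$ and
$$
\dot\xi_1=\beta(|\dot y|-\xi_1),\qquad\dot\xi_j=\beta(\xi_{j-1}-\xi_j)\quad(2\le j\le q),
$$
with zero initial values. Then
$$
\sum_{j=1}^q\xi_j(t)=\beta\int_0^tP(t-s)\,|\dot y(s)|\,ds,\qquad P(r):=e^{-\beta r}\sum_{l=0}^{q-1}\frac{(\beta r)^l}{l!}.
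$$
The function $P$ is positive and decreasing. Hence
$$
\int_{t-\tau}^t|\dot y|\le\frac{\hat\tau}{q}\sum_{j=1}^q\xi_j(t),\qquad\hat\tau:=\frac{\tau'}{P(\tau)} .
$$

The number $P(\tau)$ is the probability that a Poisson variable with mean $q\tau/\tau'$ is smaller than $q$. By Chebyshev's inequality it tends to one as $q\to\infty$. By Condition 3, we can therefore fix $\tau'$ and $q$ so that $S:=\hat\tau+\bar\sigma$ satisfies $\gamma S<1$.

The weights $\pi_0:=\bar\sigma/S$ and $\pi_j:=\hat\tau/(qS)$, $1\le j\le q$, are positive and sum to one. Lemma 5 and Jensen's inequality give
$$
E(e)^2\le S^2\sum_{j=0}^q\pi_j\xi_j^2.\tag{B.1}
$$

Put $H:=|f_y(x,e,0)|$ and define the undisturbed filter velocity $u^\xi$ by
$$
u^\xi_0:=\alpha(H-\xi_0),\qquad u^\xi_1:=\beta(H-\xi_1),\qquad u^\xi_j:=\beta(\xi_{j-1}-\xi_j)\quad(2\le j\le q).
$$
Consider the positive definite quadratic form
$$
W(\xi):=\frac{\pi_0}\alpha\xi_0^2+\frac1\beta\sum_{j=1}^q\Big(\sum_{l=j}^q\pi_l\Big)\xi_j^2 .
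$$
Applying $2r(s-r)\le s^2-r^2$ to each term and telescoping gives
$$
\langle\nabla W,u^\xi\rangle\le H^2-\sum_{j=0}^q\pi_j\xi_j^2.\tag{B.2}
$$

**Step III.** *The augmented storage function.*

Restore the agent indices, and let $\xi$ collect the filter states $\xi^i$ of all agents. Define
$$
z:=(x,\xi),\qquad U(z):=V(x)+\sum_i\mu_iW_i(\xi^i),\qquad u:=\big(f(x,e,0),u^\xi\big),\qquad d:=\dot z-u .
$$
The function $U$ is admissible, with set of minimizers $\mathcal X\times\{0\}$. Combining (6), (B.1) and (B.2),
$$
\langle\nabla U,u\rangle\le-a\big(|\nabla V|^2+|f(x,e,0)|^2\big)-\sum_i\mu_i(1-\gamma_i^2S_i^2)\sum_j\pi_j^i(\xi_j^i)^2.\tag{B.3}
$$

Below, $c_1,c_2,\dots$ depend only on the quantities listed in Theorem 1. Condition 1 gives
$$H_i\le b|f(x,e,0)|,\qquad\big||\dot y_i|-H_i\big|\le b^2|v|.$$
Therefore
$$
|\nabla U|^2+|u|^2\le c_1\big(|\nabla V|^2+|f(x,e,0)|^2+|\xi|^2\big),\qquad|d|\le c_2|(v,\omega)| .
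$$
All coefficients in the sum in (B.3) are positive. So $z$ is an $\tilde a$-descent curve of $U$ with disturbance $d$. Both $\tilde a\in(0,\frac12]$ and the dimension of $z$ depend only on the listed quantities.

**Step IV.** *Gains and asymptotic behavior.*

By (B.1), (A.11) and the positive definiteness of the $W_i$,
$$
|o|\le c_3\big(|\nabla U(z)|+|d|\big).
$$
The initial values satisfy $|z(0)|_{\mathcal X\times\{0\}}\le c_4D_0$ and $|\nabla U(z(0))|\le c_4G_0$. Theorem 2 now gives (5) on every compact interval of existence.

Suppose that a maximal solution had a bounded domain. By (5) with $p=1$, $\dot x$ would be integrable on it, so $x$ would have a finite limit at the right endpoint. Only finitely many events occur up to that time, so the solution could be continued. Hence it is defined on $[0,\infty)$. The bound on the inter-event times is enforced by (4).

For (i), the case $p=1$ shows that $\dot x$ and $\nabla V(x)$ are integrable, with the stated bound. Thus $x(t)$ has a limit at which $\nabla V$ vanishes. By convexity this limit lies in $\mathcal X$.

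For (ii), put $g:=\nabla U(z)$, and suppose that $|d|\le\delta$ almost everywhere after some time $t_0$, where $\delta>0$. If $|g|>2\delta/\tilde a$ held for all $t\ge t_0$, then
$$
\tfrac{d}{dt}U(z)\le-\tilde a|g|^2+\delta|g|\le-2\delta^2/\tilde a .
$$
This is impossible, since $U$ is bounded below. Hence $|g(t_1)|\le2\delta/\tilde a$ at some $t_1\ge t_0$. Applying (7) from $t_1$ with $\lambda=2\delta/\tilde a$ gives $|g|\le2\Gamma_0\delta/\tilde a$ on $[t_1,\infty)$. This proves (ii), after enlarging $\Gamma$ if necessary. ∎

## Appendix C. Proof of Proposition 1

*(a)* Place adjacent hills $k=1,2,\dots$ on the positive half-line, and set $V:=0$ to their left. In a coordinate $s$ centered at its top, hill $k$ is given by
$$
V=1+\cos s\quad(-\pi\le s\le0),\qquad V=1+\cos(s/k)\quad(0\le s\le k\pi).
$$
The derivative $V'$ is 1-Lipschitz. With $g:=V'(z)$ we have $\frac d{dt}V(z)\le\frac12(d^2-g^2)$. So the $\mathcal L_2$ gain from a minimizer is at most one.

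Let $p<2$ and $k\ge2$. Start at $s=-\pi$ and impose $\dot s=1$ until $s=1$. This needs $|d|\le2$ during a time $\pi+1$. Then set $d=0$. The state slides down the gentle side and crosses $[k\pi/4,3k\pi/4]$. Hence
$$
\int|g|^p\,dt\ge\int_{k\pi/4}^{3k\pi/4}|V'|^{p-1}ds\ge\frac{k\pi}2\big(\sqrt2\,k\big)^{1-p},
$$
which tends to infinity with $k$.

Let $p>2$. Start at $s=k\pi$ and impose $\dot s=-1/k$ until $s=-1/k$. This needs $|d|\le2/k$ during a time $k^2\pi+1$. Then set $d=0$. The norm $\|d\|_p$ tends to zero as $k\to\infty$. The state subsequently slides down the steep side, so $\|g\|_p$ is bounded away from zero.

*(b)* For $\epsilon\in(0,1)$, take $V(z)=\frac12\sum_{j=1}^n\epsilon^jz_j^2$ and $u=-\nabla V(z)$, which satisfies (1) for every $a\le\frac12$. Let $z(0)=0$ and $T=\epsilon^{-n-1/2}$. Let $d(t)$ be the $j$th coordinate vector when $T-t\in[\epsilon^{-j+1/2},\epsilon^{-j-1/2})$, and zero otherwise. Then $\|d\|_{\infty,T}=1$, and every component of $\nabla V(z(T))$ equals $e^{-\sqrt\epsilon}-e^{-1/\sqrt\epsilon}$. Letting $\epsilon\to0$ in (8) with $p=\infty$ gives $\Gamma_0\ge\sqrt n$. ∎
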